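\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\St}{\mathcal{S}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{No-wait Scheduling with Arbitrary Periods and Offsets on Long Daisy Chains: Utilization Bounds Tight up to Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic question in Time-Sensitive Networking (TSN) is how heavily a network can be loaded with periodic streams if no frame may wait in a switch. On the daisy-chain topology, full utilization is known to be attainable when the periods are powers of two and the release times are suitably aligned. In this paper, we treat arbitrary integer periods and release offsets, in the model where a frame takes one slot per hop and may be injected anywhere within its period. For $n$ switches and periods at least $p$, we show that a no-wait schedule exists whenever every port has utilization at most $1-O(p^{-5/6}\log^8(np))$. It can be found in expected time polynomial in $n$, the number of streams and the hyperperiod. The exponent $5/6$ is optimal: for large $p$, some stream sets on at most $p^3$ switches, all released at time zero, are unschedulable at utilization at most $1-p^{-5/6}\log^{-7}p$.

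The algorithm reduces scheduling to finding a proper coloring of an interval graph that also has low discrepancy. The main technical ingredient is a vector balancing procedure that obeys flow conservation exactly.
\end{abstract}

\section{Introduction}

Control systems in trains, cars and factories exchange periodic messages with hard deadlines. \emph{Time-Sensitive Networking} (TSN) carries this traffic over Ethernet according to a precomputed schedule. In a \emph{no-wait} schedule \cite{durr}, every frame crosses the network without queuing, so its transit time is as small as possible. Such schedules are usually computed by general-purpose solvers or by heuristics; see \cite{survey} for a survey. These methods give a designer little advance information about how much traffic a network can accept.

The natural measure of traffic is the \emph{utilization} of a port, the fraction of time for which it is busy. For a single port, Liu and Layland \cite{ll} showed that utilization at most $1$ suffices, whatever the periods. Giles and Hajek \cite{gh} studied a crossbar switch, and obtained the bound $1$ for nested periods and $1/4$ for arbitrary ones. For pinwheel scheduling, a stricter problem on a single resource, Fetik \cite{fetik} recently showed that the spare capacity needed for periods at least $p$ is $p^{-1+o(1)}$.

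The work closest to ours is that of Li, Liu, Liu and Wang \cite{lllw} on the \emph{daisy chain}, in which the switches form a line. They proved that utilization at most $1$ suffices for a no-wait schedule when all periods are powers of two and the releases are aligned as described in Section \ref{sec:model}. Their algorithm halves the time axis recursively, and it depends on the time windows of different streams being nested. They left general periods open. Rounding the periods down to powers of two is an expensive substitute, since it can nearly double the utilization.

\vspace{2ex}
\noindent\textbf{Our Contribution.} We determine, up to logarithmic factors, the spare capacity that a long daisy chain needs under arbitrary periods and offsets. As in \cite{lllw}, a frame takes one slot per hop, and its injection time may vary from one period to the next.

\begin{theorem}\label{thm:upper}
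There is an absolute constant $C$ with the following property. Let $\St$ be a set of streams on a daisy chain of $n$ switches, with arbitrary integer offsets and integer periods at least $p$. If every port has utilization at most
\[
1-\frac{C\log^8(np)}{p^{5/6}},
\]
then $\St$ has a no-wait schedule that repeats with the hyperperiod $H$. A randomized algorithm finds one in expected time polynomial in $n$, $|\St|$ and $H$.
\end{theorem}

\begin{theorem}\label{thm:lower}
For every sufficiently large $p$, there is a set of streams on at most $p^3$ switches, with integer periods at least $p$ and utilization at most
\[
1-\frac{1}{p^{5/6}\log^7p},
\]
that has no no-wait schedule, periodic or otherwise. All its offsets are zero, it uses $O(\log p)$ distinct periods, and its hyperperiod is $O(p\log^2p)$.
\end{theorem}

Thus the worst-case spare capacity is $p^{-5/6+o(1)}$ whenever $p^3\le n\le\exp(p^{o(1)})$. In other words, about $p^{1/6}$ out of every $p$ slots must be left free. Theorem \ref{thm:upper} covers the release convention of \cite{lllw}. Theorem \ref{thm:lower} uses simultaneous releases instead, and we do not claim it under that convention.

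The algorithm cuts time into blocks and lets two consecutive frames of a stream share one reservation in the block where their periods meet. Whichever slot the reservation receives, one of the two frames can use it. It then remains to color an interval graph properly so that, on every port, about the expected number of reservations serve the earlier frame. We do this by recursive halving, as in \cite{lllw}, but we choose each split by a discrepancy argument. That argument extends the self-balancing walk of Alweiss, Liu and Sawhney \cite{als} to exact conservation constraints. It also uses the factorization norm approach of Matou\v{s}ek, Nikolov and Talwar \cite{mnt} and the rounding methods of Beck and Fiala \cite{bf} and Srinivasan \cite{srin}.

\vspace{2ex}
\noindent\textbf{Organization.} Section \ref{sec:model} describes the system model, and Section \ref{sec:notation} reduces scheduling to a coloring problem. Section \ref{sec:alg} solves that problem and proves Theorem \ref{thm:upper}. Section \ref{sec:lower} proves Theorem \ref{thm:lower}, and Section \ref{sec:conclusion} concludes.

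\section{System Model}\label{sec:model}

We use the slotted model of \cite{lllw}, with release offsets added. The switches are numbered $1,\dots,n$ along the chain, and only the egress ports between switches are contended. The two directions use different ports, so we consider one of them. Port $\ell$ leads from switch $\ell$ to switch $\ell+1$.

A stream $s$ has a source switch $a_s$, a destination switch $b_s>a_s$, an integer \emph{period} $p_s$ and an integer \emph{offset} $r_s$. For every integer $i$, it must inject exactly one frame in a slot of $(r_s+(i-1)p_s,\ r_s+ip_s]$. A frame injected in slot $\tau$ occupies port $\ell$ in slot $\tau+\ell-a_s$, for $a_s\le\ell<b_s$. A \emph{no-wait schedule} is a choice of injection slots in which no two frames occupy the same port in the same slot. The convention of \cite{lllw} is the case $r_s=a_s-1$.

\section{Notations and Mathematical Modeling}\label{sec:notation}

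\subsection{Notations}

All intervals are sets of integers, and $[m]=\{1,\dots,m\}$. Logarithms have base $2$, and the constants in $O(\cdot)$ are absolute. We put $L=\lceil\log(np)\rceil+1$. The hyperperiod $H$ is the least common multiple of the periods.

The \emph{route} of $s$ is the interval of ports $\I_s=[a_s,b_s-1]$. The utilization of port $\ell$ is $\sum_{s:\ell\in\I_s}1/p_s$. Following \cite{lllw}, a frame of $s$ injected in slot $\tau$ lies in \emph{layer} $\tau-a_s+1$. Two frames collide exactly when they lie in the same layer and their routes intersect. The layers available to a frame form its \emph{window} $(o_s+(i-1)p_s,\ o_s+ip_s]$, where $o_s=r_s-a_s+1$.

An \emph{item} $j$ is any object that carries an interval $\I_j$ of ports. The \emph{depth} of a family of items is the largest number of them that contain one port. A coloring is \emph{proper} if intersecting items get different colors. The greedy algorithm properly colors a family of depth $d$ with $d$ colors.

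We will use the following form of the Beck--Fiala argument \cite{bf}.

\begin{lemma}\label{lem:round}
Suppose each item $j$ has a finitely supported random vector $Y_j$ with $\|Y_j\|_1=O(1)$. One can choose a value $y_j$ in the support of each $Y_j$ so that
$\|\sum_{j:\ell\in\I_j}(y_j-\E Y_j)\|_\infty=O(L^2)$ for every port $\ell$.
\end{lemma}
\begin{proof}
Split $\I_j$ into $O(L)$ dyadic intervals. Replace $Y_j$ by a longer vector that has a group of coordinates for every dyadic interval, with a copy of $Y_j$ in the groups of these $O(L)$ intervals and zeros elsewhere. The new vectors have $\ell_1$-norm at most some $A=O(L)$. A port lies in $O(L)$ dyadic intervals, so error $2A$ in each new coordinate is enough.

Regard the probabilities of the values as variables, and suppose $F>0$ of them are fractional. They belong to at most $F/2$ items. Call a coordinate heavy if the absolute coefficients of the fractional variables in it sum to more than $2A$. Fewer than $F/2$ coordinates are heavy. Hence we can move the fractional variables, preserving all heavy coordinates and the total probability of each item, until one becomes integral. Repeat this. A coordinate changes by at most $2A$ after it ceases to be heavy.
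\end{proof}

\subsection{Reducing no-wait scheduling to threshold coloring}

A \emph{threshold instance} consists of a power of two $m\le p$, a family of items of depth at most $m$, and a threshold $t_j\in[0,m]$ for each item. A \emph{solution with error $\Delta$} discards a subfamily of depth at most $\Delta$ and gives the other items a proper coloring $\mathrm{col}$ with colors in $[m]$, such that
\begin{equation}\label{eq:threshold}
\Bigl|\sum_{j\text{ kept},\ \ell\in\I_j}\bigl(\mathbf 1[\mathrm{col}(j)\le t_j]-t_j/m\bigr)\Bigr|\le\Delta\qquad\text{for every port }\ell.
\end{equation}

\begin{theorem}\label{thm:reduce}
Suppose that every threshold instance has a solution with error $\Delta$, where $\Delta\ge L^2$. Then every stream set with periods at least $p$ and utilization at most $1-CL\Delta/p$ has a no-wait schedule of period $H$. Here $C$ is an absolute constant.
\end{theorem}
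\begin{proof}
Put $g=\lfloor p/12\rfloor$, $R=\lceil C'L\Delta\rceil$ and $\varepsilon=3R/g$, where $C'$ is a large constant. If $C$ is large compared with $C'$ and there is at least one stream, the hypothesis implies that $g\ge6R$ and that the utilization is at most $1-\varepsilon$.

\medskip\noindent\emph{Blocks.} Take layers modulo $H$, and partition this cycle into \emph{epochs} with lengths in $[g,2g]$. Set aside $R$ consecutive layers at the start of each epoch as its \emph{reserve}. Let $2^q$ be the largest power of two not exceeding $g/4$. Split the rest of the epoch into \emph{blocks} of consecutive layers. Take one block of each size $1,2,\dots,2^q$, then as many further blocks of size $2^q$ as fit, and then blocks given by the binary expansion of the remainder. Each size occurs at least once and $O(1)$ times in the epoch.

Let $x_s=1/((1-\varepsilon)p_s)$. These numbers sum to at most $1$ on each port. A window of $s$ meets at most $3p_s/g$ epochs, so at least $1/x_s$ of its layers lie in blocks. It also contains at least four whole epochs.

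Suppose that the boundary between the windows of two consecutive frames of $s$ falls strictly inside a block $B$, in epoch $f$. We say that it \emph{cuts} $B$. The two \emph{targets} of the earlier frame are the first blocks of size $|B|/2$ in epochs $f-1$ and $f-2$. Those of the later frame are defined in the same way in epochs $f+1$ and $f+2$. The targets of a frame lie inside its window, and targets arising from its two boundaries are distinct. If $p_s=H$, the window is the whole cycle, and we regard it as having no boundary.

\medskip\noindent\emph{A random plan.} Each frame $j$, of stream $s$ and with window $W_j$, makes three independent choices. It points left or right with equal probability. It tosses a coin, which succeeds with probability $4x_s|B|\le1$ if its right boundary cuts a block $B$, and fails otherwise. It also picks a \emph{home} block inside $W_j$, from a distribution specified below.

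Two consecutive frames share a \emph{ticket} in $B$ if both point to a boundary that cuts $B$ and the coin of the earlier one succeeds. This has probability $x_s|B|$. No frame has two tickets. The plan charges blocks as follows, always on all ports of $\I_s$.
\begin{itemize}
\item A ticket in $B$ charges $1$ to $B$. For each of its two frames $j$, it also charges $|B\setminus W_j|/(2|B|)$ to each of the two corresponding targets of $j$.
\item A frame without a ticket charges $1$ to its home.
\end{itemize}
For a block $B'\subseteq W_j$, define its \emph{room} as $x_s|B'|$ minus its expected charge from tickets of $s$. The room is nonnegative, because a target has size $|B|/2$ and expected charge $x_s|B\setminus W_j|/2$. With $B$ ranging over the blocks cut by the boundaries of $j$, the total room is at least
\[
x_s\Bigl(\frac1{x_s}-\sum_B|B\cap W_j|\Bigr)-x_s\sum_B|B\setminus W_j|=1-x_s\sum_B|B|.
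\]
This is the probability that $j$ has no ticket. We choose the home with probability proportional to the room. Then the expected charge of $s$ to any block $B$ is at most $x_s|B|$. Consequently, the total expected charge to $B$ on any port is at most $|B|$.

\medskip\noindent\emph{Fixing the plan.} Attribute each ticket to its earlier frame. The charges of a frame then depend only on its own choices and those of its two neighbors in the stream. Divide the frames into five classes so that distinct frames of one stream at cyclic distance at most two are in different classes. Fix the choices one class at a time. The change in the conditional expected charges is a sum of mean-zero vectors of $\ell_1$-norm $O(1)$, one for each frame of the class, and each depends only on that frame's choices. Five applications of Lemma \ref{lem:round} therefore give a plan that charges each block $B$ at most $|B|+O(L^2)$ on each port.

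\medskip\noindent\emph{Executing the plan.} Process the blocks in decreasing order of size. The items of $B$ are its tickets, the ticketless frames whose home is $B$, and the frames sent to $B$ from larger blocks. We will see that they have depth at most $|B|+O(\Delta)$.

Color these items greedily and discard $O(\Delta)$ color classes, leaving depth at most $|B|$. The threshold of a ticket is the number of layers of $B$ before its boundary. All other thresholds are $0$. Solve this threshold instance, identifying color $i$ with the $i$-th layer of $B$. A kept ticket receives a layer in the window of exactly one of its frames, and that frame is scheduled there. The other frame is sent to one of its two targets. We use Lemma \ref{lem:round} to divide these frames evenly between the targets, separately for each side of $B$.

Items of threshold $0$ contribute nothing to \eqref{eq:threshold}. So, on each port, the number of frames sent from $B$ to a target exceeds the planned charge from $B$ by at most $\Delta/2+O(L^2)$. Each block is a target for $O(1)$ blocks. This proves the depth bound by induction. The errors do not accumulate, since a frame that has been sent is never sent again.

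Finally, each discarded item stands for at most two frames. The window of such a frame meets the epoch in which it was discarded and has length at least $12g$, so it contains a whole adjacent epoch. Assign the frame to the reserve of that epoch. An epoch has $O(L)$ blocks, so each reserve receives a family of depth $O(L\Delta)\le R$, which we schedule greedily.
\end{proof}

\section{Algorithm Design}\label{sec:alg}

By Theorem \ref{thm:reduce}, it suffices to solve threshold instances with error about $m^{1/6}$. Think of the color classes of a proper coloring as \emph{tracks} running along the chain. Permuting whole tracks at random leaves fluctuations of order $\sqrt m$. To do better, we cut the tracks at a few places and treat the pieces separately. We first develop a tool for giving signs to such pieces.

\subsection{Balancing signs under conservation constraints}

For a matrix $M$, let $\gamma_2(M)$ be the minimum, over factorizations $M=\Theta V$, of the largest Euclidean norm of a row of $\Theta$ times the largest Euclidean norm of a column of $V$. We use the following standard facts \cite{mnt}. The function $\gamma_2$ is a norm, and it is at most the largest norm of a row of $M$. If $M$ is obtained by stacking matrices $M_i$, then $\gamma_2(M)^2\le\sum_i\gamma_2(M_i)^2$. If $M$ has $2^{O(L)}$ ordered columns and every row is the indicator of an interval, then dyadic decomposition gives a factorization in which all these row and column norms are $O(\sqrt L)$.

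A \emph{junction network} consists of a set of tracks and a sequence of \emph{junctions}. A junction $z$ is a set of $d_z$ tracks. The sequence begins with \emph{initial} junctions, which have even sizes and partition the tracks. A \emph{piece} is a pair $(z,a)$ with $a\in z$. It \emph{leaves} $z$, and it \emph{enters} the next junction containing $a$, if there is one.

Given signs $\sigma_e\in\{-1,1\}$ on the pieces, let $T_z$ be the sum of the signs entering $z$. Thus $T_z=0$ for an initial junction. The signing is \emph{conservative} if the signs leaving each $z$ also sum to $T_z$. For a piece $e$ leaving $z$, we put
\begin{equation}\label{eq:xi}
\xi_e=\sigma_e-T_z/d_z .
\end{equation}
The \emph{walk} from a piece follows it into the next junction, continues along a uniformly random piece leaving that junction, and so on until it reaches the end of a track.

\begin{lemma}\label{lem:balance}
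There is a constant $C_0$ such that the following holds with $K=\lceil C_0L^3\rceil$. Suppose a junction network has at most $4^L$ pieces, and $d_z\ge K$ for all $z$. Let $M$ have at most $4^L$ rows, one column for each piece, and $\gamma_2(M)\le1$. Then there is a conservative signing with $\max_z|T_z|=O(L^3)$ and $\|M\xi\|_\infty=O(L^2)$.
\end{lemma}
\begin{proof}
Let $G(z,e)$ be the probability that the walk from $e$ enters $z$. By \eqref{eq:xi}, each sign equals its $\xi$-value plus the average of the signs entering its junction. Expanding this recursion gives $T_z=(G\xi)_z$. Only pieces leaving earlier junctions occur in this expression.

We first show that $\gamma_2(G)=O(L)$. Let every junction independently pick a uniformly random leaving piece, and make the junction entered by that piece, if any, its parent. This defines a random forest. The walk never repeats a junction, so it has the same law as the path that follows parents in this forest. List the junctions in depth-first order, and list the pieces according to the junction they enter. The pieces whose paths reach $z$ then form an interval. Hence $G$ is an average of matrices of $\gamma_2$-norm $O(L)$.

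Order the pieces leaving each junction, and let $S$ be the matrix whose rows indicate the suffixes of these orders. Choose a constant $C_1$ with $\gamma_2(G),\gamma_2(S)\le C_1L$. Stack $M$, $G/(C_1L)$ and $S/(C_1L)$. Factor the result as $\Theta V$, where the columns of $V$ have norm at most $1$ and the rows of $\Theta$ have norm at most $2$.

\medskip\noindent\emph{The procedure.} We start from $\xi=0$, process the junctions in order, and maintain $w=V\xi$. Put $\beta=C_2\sqrt{KL}$ for a large constant $C_2$. The procedure \emph{fails}, and stops, if after some step $|\ip\theta w|>\beta\|\theta\|_2$ for a row $\theta$ of $\Theta$ or a column $\theta$ of $V$. As long as it has not failed,
\begin{equation}\label{eq:alive}
\|M\xi\|_\infty\le2\beta,\qquad \|G\xi\|_\infty,\ \|S\xi\|_\infty\le2C_1L\beta,\qquad\|V^{\top}w\|_\infty\le\beta .
\end{equation}

While we process $z$, each piece $e$ leaving it has the current value $T_z/d_z+\xi_e$. These values sum to $T_z$. The pieces that are still unsigned form a suffix $Y$ with $|Y|\ge K$, and they have a common value $y$. Averaging over $Y$ and using \eqref{eq:alive}, we get $|y|\le4C_1L\beta/K\le1/2$, provided $C_0$ is large compared with $C_1C_2$.

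In one step we sign a set $\Gamma$. It consists of the first piece of $Y$ if $|Y|>K$, and it equals $Y$ if $|Y|=K$. Let $U$ be the space of vectors that are supported on $Y$, sum to zero, and are constant on $Y\setminus\Gamma$. The orthogonal projection $\Pi$ onto $U$ is a difference of two averaging operators on $Y$. Therefore
\[
\delta=-\frac1{4K}\Pi V^{\top}w\qquad\text{satisfies}\qquad\|\delta\|_\infty\le\frac{\beta}{2K}\le\frac12 .
\]
We draw signs on $\Gamma$ with $\E\sigma_e=y+\delta_e$.

When $\Gamma=Y$, we also need these signs to sum to $|Y|y$. This number is $T_z$ minus the signs already chosen at $z$, so it is an integer of the same parity as $|Y|$. Hence the probabilities $(1+y+\delta_e)/2$ have an integer sum. For such probabilities, Srinivasan \cite{srin} gives an efficiently samplable family of events with the prescribed marginals and two further properties. The number of events that occur always equals that sum. For any subfamily, the probability that all occur, or that none occurs, is at most its value under independence. We use this distribution for the events $\sigma_e=1$.

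In both cases there is a unique $\eta\in U$ with $\eta_e=\sigma_e-y$ on $\Gamma$, and $\E\eta=\delta$. We add $\eta$ to $\xi$. This completes the step.

\medskip\noindent\emph{Analysis.} Conditionally on the past, every vector $a$ satisfies
\begin{equation}\label{eq:mgf}
\E\exp\ip a{\eta-\delta}\le\exp\|\Pi a\|_2^2 .
\end{equation}
To see this, replace $a$ by $\Pi a$. If $\Gamma=\{e\}$, then $\eta-\delta=(\sigma_e-\E\sigma_e)h$ with $\|h\|_2^2\le2$, and Hoeffding's lemma applies. If $\Gamma=Y$, negative correlation and Hoeffding's lemma give $\E\exp\ip b{\eta-\delta}\le\exp(\|b\|_2^2/2)$ whenever all entries of $b$ have one sign. Splitting $a$ into its positive and negative parts and applying Cauchy--Schwarz gives \eqref{eq:mgf}.

For $u\in U$ we have $\|Vu\|_2\le\|u\|_1\le2\sum_{e\in\Gamma}|u_e|\le2\sqrt K\|u\|_2$. So the matrix $A=V\Pi V^{\top}/(4K)$ satisfies $0\preceq A\preceq I$. It depends only on the index of the step. The new value of $w$ is $w'=(I-A)w+V(\eta-\delta)$, and \eqref{eq:mgf} gives
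\[
\E\bigl[e^{\ip\theta{w'}}\mid\text{past}\bigr]\le e^{\ip{(I-A)\theta}w}\,e^{4K\theta^{\top}A\theta}.
\]
Since $(I-A)^2+A\preceq I$, induction shows that for every step and every $\theta$,
\[
\E\bigl[e^{\ip\theta{w'}}\,\mathbf 1[\text{the step is executed}]\bigr]\le e^{4K\|\theta\|_2^2}.
\]
Thus a given $\theta$ causes failure at a given step with probability at most $2e^{-\beta^2/(16K)}$. There are $2^{O(L)}$ such pairs. For a sufficiently large $C_2$, which does not depend on $C_0$, the procedure succeeds with probability at least $1/2$. The conclusion then follows from \eqref{eq:alive}, since $\beta=O(L^2)$.
\end{proof}

\subsection{Solving threshold instances}

We now prove the main technical result.

\begin{theorem}\label{thm:color}
Every threshold instance has a solution with error $O(m^{1/6}L^7)$.
\end{theorem}
\begin{proof}
We begin by partitioning the items into cliques. Take the middle port $v$ of the chain, put all items containing it into a clique $\mathcal F_v$, and recurse on the ports to its left and right. Every item of $\mathcal F_v$ contains $v$, so $|\mathcal F_v|\le m$. The items containing any one port belong to at most $L$ cliques.

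The algorithm has $\log m$ levels. At the start of a level, $[m]$ is divided into $k$ intervals of length $\lambda=m/k$, called \emph{cells}, and each item not yet discarded is assigned to a cell. Initially $k=1$. The level gives each item a sign $\sigma_j$. The item moves to the lower half of its cell if $\sigma_j=1$, and to the upper half otherwise.

Let $f_j$ be the fraction of the colors in the cell of $j$ that are at most $t_j$. It starts at $t_j/m$ and ends at $\mathbf 1[\mathrm{col}(j)\le t_j]$. Call $j$ \emph{undecided} if $0<f_j<1$. A level changes $f_j$ by $\alpha_j\sigma_j$, where $\alpha_j=\min(f_j,1-f_j)$. Put $u_j=1$ if $f_j\le1/2$ and $u_j=-1$ otherwise. An item can remain undecided only if $\sigma_j=u_j$.

Let $\mu_v=|\mathcal F_v|/k$ and $D=C_3m^{1/6}L^4$, where $C_3$ is a large constant. The implicit constants below do not depend on $C_3$ until the final estimate. The clique $\mathcal F_v$ is \emph{active} if $\mu_v\ge D$. The items of one clique in one cell form a \emph{bundle}. We maintain three invariants.
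\begin{itemize}
\item[(I1)] The items in each cell have depth at most $\lambda$.
\item[(I2)] If $\mathcal F_v$ is active, each of its $k$ bundles has size between $\mu_v/2$ and $2\mu_v$.
\item[(I3)] Each $\mathcal F_v$ has at most $2\max(\mu_v,D)$ undecided items.
\end{itemize}
They hold initially. At each level, use (I1) to arrange the items of each cell on $\lambda$ tracks, each carrying pairwise disjoint items. If no clique is active, give half the tracks of each cell each sign, and let the items inherit these signs. Otherwise $\lambda\ge D$, and we proceed as follows.

\medskip\noindent\emph{Choosing junctions.} The tracks of each cell form an initial junction. A bundle is a \emph{candidate} if its clique is active and it contains an undecided item. We will \emph{open} some candidates. The tracks carrying the items of an opened bundle form a junction, and we order these junctions by the ports $v$ of their cliques. On each track this agrees with the left-to-right order of the items.

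A piece leaving an opened bundle starts at the left endpoint of the bundle's item on that track, and an initial piece starts before the first port. A piece lasts until the next piece on its track starts. Each item lies on one piece and inherits its sign. By (I2), all junctions have size at least $D/2\ge K$.

The \emph{class} of an active clique, and of its items and junctions, is $\lfloor\log\mu_v\rfloor$. There are at most $L$ classes. The \emph{$\kappa$-walk} is the walk stopped when it enters a junction of class $\kappa$. Put $\rho=m^{-1/3}$.

\begin{claim}\label{cl:open}
The opened bundles can be chosen so that (i) each clique has $O(m^{1/6}+L)$ of them, and (ii) for every $\kappa$ and every starting piece, the pieces visited by the $\kappa$-walk carry $O(L/\rho)$ undecided items of class $\kappa$ in expectation.
\end{claim}
\begin{proof}
Open each candidate independently with probability $\rho$. By (I3), an active clique has at most $\min(k,2\mu_v)\le\sqrt{2m}$ candidates. Chernoff's bound gives (i) with probability at least $3/4$.

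For (ii), fix $\kappa$ and a possible starting point, namely an item or the beginning of a track. Let $X$ count the undecided items of class $\kappa$ passed strictly after this point. The walk meets cliques in increasing order of $v$, and whether it reaches a given item's bundle along that item's track depends only on earlier cliques. Each time it reaches an undecided item of class $\kappa$, it is therefore stopped with probability $\rho$. Over both sources of randomness, $\Pr[X\ge i]\le e^{-\rho i}$, and so $\E e^{\rho X/2}\le2$.

There are $2^{O(L)}$ choices of $\kappa$ and the starting point. By Markov's inequality, with probability at least $3/4$ the opened bundles satisfy $\E_{\rm walk}e^{\rho X/2}\le2^{O(L)}$ for all of them. Jensen's inequality gives $\E_{\rm walk}X=O(L/\rho)$. The starting item adds at most one.
\end{proof}

\noindent\emph{Choosing signs.} For an item $j$ of an opened bundle, let $\sigma_j^-$ be the sign of the preceding piece on its track. A \emph{prefix} of a bundle is an initial segment in the order of left endpoints.

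\begin{claim}\label{cl:signs}
There is a conservative signing with the following properties, where $E_1=O(L^4)$ is an integer and $E_2=O(m^{1/6}L^4)$.
\begin{itemize}
\item[(a)] Over each prefix of an opened bundle, $|\sum\sigma_j|\le E_1$ and $|\sum\sigma_j^-|\le E_1$.
\item[(b)] Over the undecided items of an active clique that contain a given port, $|\sum\alpha_j\sigma_j|\le E_2$ and $|\sum u_j\sigma_j|\le E_2$.
\item[(c)] Over each bundle of an active clique $\mathcal F_v$, $|\sum\sigma_j|=O(L^2\sqrt{\mu_v}+L^3\mu_v/D)$.
\end{itemize}
\end{claim}
\begin{proof}
We express each sum as a linear form in $\xi$ plus a remainder, which is small when $\max_z|T_z|=O(L^3)$. Let $G_\kappa(f,e)$ be the probability that the $\kappa$-walk from $e$ visits the piece $f$. Induction along the junctions gives
\begin{equation}\label{eq:stop}
\sigma_f=\sum_eG_\kappa(f,e)\,\xi_e+\zeta_f .
\end{equation}
Here, if $f$ leaves $z$, then $\zeta_f=0$ for initial $z$, $\zeta_f=T_z/d_z$ for $z$ of class $\kappa$, and otherwise $\zeta_f$ is the average of $\zeta$ over the pieces entering $z$. Hence $|\zeta_f|=O(L^3/2^\kappa)$ for all $f$.

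A sum in (a) or (b) for a clique of class $\kappa$ has at most $2\mu_v<2^{\kappa+2}$ terms, with coefficients in $[-1,1]$. Substituting \eqref{eq:stop} writes it as a linear form in $\xi$ plus $O(L^3)$. We now bound the $\gamma_2$-norms of these forms.

Consider (b) for one class $\kappa$. The items of $\mathcal F_v$ containing a port form an initial segment in one of two orders: by increasing left endpoint or by decreasing right endpoint. Thus the sums for one clique have the form $\ip\theta{\sum_j\sigma_jV_j}$, where $j$ ranges over its undecided items and $\|\theta\|_2,\|V_j\|_2=O(\sqrt L)$. Use disjoint coordinates for different cliques. After the substitution, the vector multiplying $\xi_e$ is the expectation of $\sum V_j$ over the undecided items of class $\kappa$ met by the $\kappa$-walk from $e$. The walk meets at most one item of each clique, so these $V_j$ are orthogonal. By Jensen's inequality and Claim \ref{cl:open}(ii), the expectation has norm $O(\sqrt{L\cdot L/\rho})$. The forms of one class therefore have $\gamma_2$-norm $O(L^{3/2}/\sqrt\rho)$. Stacking the classes gives $O(L^2m^{1/6})$.

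For (a), the $\kappa$-walk visits at most one piece entering a junction of class $\kappa$, and at most one leaving such a junction. The same argument gives $O(L)$ for one class and $O(L^{3/2})$ for all classes.

For (c), use \eqref{eq:xi} directly. A bundle of size $d$ lies on $d$ distinct pieces. Its sum is $\sum\xi_e$ over these pieces plus $O(dL^3/D)$, and the form $d^{-1/2}\sum\xi_e$ has Euclidean norm $1$.

Divide each of the three families of forms by twice its $\gamma_2$ bound, stack them, and apply Lemma \ref{lem:balance}. There are at most $nm\le2^{L-1}$ items, at most $2^L$ pieces, and at most seven rows per item, so the size conditions hold.
\end{proof}

\noindent\emph{Restoring the invariants.} From each opened bundle, discard the first $E_1$ items of each sign in the order of left endpoints, or all items of that sign if there are fewer.

For (I1), fix a cell and a port $\ell$. The number of its tracks whose piece at $\ell$ is positive equals $\lambda/2+\sum_zg_z$. Here $z$ ranges over the opened bundles of the cell, and $g_z=\frac12\sum(\sigma_j-\sigma_j^-)$, summed over the items of $z$ with left endpoint at most $\ell$. Let $z$ belong to $\mathcal F_v$. If $\ell\ge v$, then $g_z=0$ by conservation. If $\ell<v$, every item in the sum contains $\ell$. Then $g_z$ is at most the number of positive items in the sum, and at most $E_1$ by (a). In both cases, at least $g_z$ positive items of $z$ containing $\ell$ were discarded. Each of them leaves a different positive track empty at $\ell$. Hence at most $\lambda/2$ positive items containing $\ell$ remain. The same holds for negative items.

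For (I2), consider the ratio of a bundle's size to $\mu_v$, which is initially $1$. By (c), passing to either half of the cell changes it by
$O(L^2/\sqrt{\mu_v}+L^3/D+E_1/\mu_v)$.
Since $\mu_v$ halves at each level, the total change while the clique is active is $O(L^2/\sqrt D+L^4/D)$. This is at most $1/2$ for large $C_3$.

For (I3), suppose an active clique has $N$ undecided items. By (b) at the port $v$, at most $(N+E_2)/2$ remain undecided. So $N\le\mu_v+E_2\le\mu_v+D$ holds up to and including the first level at which the clique is inactive. After that, $N$ cannot increase.

\medskip\noindent\emph{The total error.} There are at most $L$ levels, and at most $L$ cliques meet a port. By Claim \ref{cl:open}(i), the discarded items have depth $O(L^2(m^{1/6}+L)E_1)=O(m^{1/6}L^7)$.

Freeze $f_j$ at the end of the level in which $j$ is discarded. In one level, one clique changes $\sum_{j:\ell\in\I_j}f_j$ by at most $2D$. This follows from (b) if the clique is active, and from (I3) if it is not. The total change is at most $2L^2D=O(m^{1/6}L^6)$. Omitting the discarded items alters it by at most their depth, which proves \eqref{eq:threshold}.
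\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Apply Theorem \ref{thm:reduce} with $\Delta=\Theta(p^{1/6}L^7)$, as Theorem \ref{thm:color} permits.

For the running time, there are at most $|\St|H$ frames and $H$ blocks. Lemma \ref{lem:round} needs only linear algebra. The conditions in Claim \ref{cl:open} can be checked by dynamic programming along the junctions, and failure in Lemma \ref{lem:balance} is detected explicitly. Both steps succeed with probability at least $1/2$, so we repeat them until they succeed.

All factorizations are explicit and of polynomial size, except that of $G$, which averages over all forests. The matrix $G$ itself is computable by dynamic programming. With probability at least $1/2$, the average over $2^{O(L)}$ sampled forests agrees with it to within $2^{-L}$ in each entry. The difference then has rows of norm at most $1$. This gives an explicit factorization witnessing $\gamma_2(G)=O(L)$, in time polynomial in $np\le nH$.
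\end{proof}

\section{Optimality of the Exponent}\label{sec:lower}

In this section we prove Theorem \ref{thm:lower}; the symbols introduced here are local to it. We lay about $\sqrt p$ staggered lanes along the chain. A layer can return to an earlier lane only by being idle at some port. When spare capacity is scarce, certain counts of layers in the lanes can therefore evolve in only a few ways. We impose more random tests on these counts than any such evolution can pass.

\subsection{The construction}

Let $N$ be the least prime such that the product $T$ of the primes up to $N$ satisfies $T/N\ge p$. Minimality gives $T\le pN^2$, and Chebyshev's estimate gives $N=O(\log T)$. Thus $T=O(p\log^2p)$. Put
\[
c=\lfloor\sqrt T\rfloor,\qquad h=\lfloor c/2\rfloor,\qquad D=\Bigl\lfloor\frac{T^{1/6}}{\log^5T}\Bigr\rfloor,\qquad r=\frac{1-5D/T}{c}.
\]
For large $p$, we have $D\ge N$ and $1/4\le rh\le1/2$.

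By the Chinese remainder theorem, there are integers $\alpha_\pi\in[\pi]$, one for each prime $\pi\le N$, such that $\sum_\pi\alpha_\pi T/\pi=h+wT$ for an integer $w\in[0,N]$. List each number $T/\pi$ exactly $\alpha_\pi$ times, and call the list $q_1,\dots,q_{Q-1}$. Put $q_Q=T$. Then $Q\le N^2$, and every $q_a$ divides $T$ and is at least $T/N\ge p$. Let $A_1,\dots,A_{Q-1}$ be consecutive intervals of lengths $q_1,\dots,q_{Q-1}$ that partition $(0,h+wT]$, and let $A_Q=(h,h+wT]$. Write $A_a=(\varphi_a,\varphi_a+|A_a|]$. We have
\begin{equation}\label{eq:chain}
\mathbf 1_{(0,h]}=\mathbf 1_{A_1}+\dots+\mathbf 1_{A_{Q-1}}-\mathbf 1_{A_Q}.
\end{equation}

Let $J=\lceil T/Q\rceil$ and $M=JQ$. For each \emph{lane} $i\in[0,c-1]$ and \emph{stage} $m\in[0,M-1]$, define the \emph{segment} $(m,i)$ to be the interval of ports $[mc+i+1,\ mc+i+c]$. For $j\in[0,J-1]$, \emph{round} $j$ consists of the stages $jQ,\dots,jQ+Q-1$. Choose independent fair bits $\chi_{j,i}$, and say that lane $i$ is \emph{tested} in round $j$ if $\chi_{j,i}=1$. Each round has the following streams.
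\begin{itemize}
\item In the $k$-th untested lane, the union of the $Q$ segments is one route. It carries $\lfloor krT\rfloor-\lfloor(k-1)rT\rfloor$ streams with period $T$ and $o_s=0$.
\item In the $k$-th tested lane, say lane $i$, each of the $Q$ segments is a route. The $a$-th one carries $\lfloor krq_a\rfloor-\lfloor(k-1)rq_a\rfloor$ streams with period $q_a$ and $o_s=\varphi_a+ic$.
\end{itemize}
Fix a stage and an interval of lanes. By telescoping, if $\tau$ of these lanes are tested, their streams have total rate $\sum1/p_s$ within $N/T$ of $\tau r$. The same holds for the untested lanes. A port meets an initial interval of lanes in one stage and the remaining lanes in the previous stage, whenever these stages exist. Its utilization is therefore at most $cr+4N/T\le1-D/T$. Port $(m+1)c$ lies in exactly the $c$ segments of stage $m$, and its utilization is at least $1-7D/T$.

\subsection{Analysis}

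Put $F=9(N+1)D$ and $b=(1000FQ^2)^2$. Fix $\lfloor c/b\rfloor$ disjoint \emph{groups}, each consisting of $b$ consecutive lanes. Let $\mathcal N$ be the set of arrays $(\nu_{j,i})$, indexed by rounds and lanes, with integer entries in $[0,h]$ and
\[
\sum_{j,i}|\nu_{j+1,i}-\nu_{j,i}|\le2FM .
\]
This set does not depend on $\chi$.

\begin{lemma}\label{lem:tests}
If the streams have a no-wait schedule, then there is $\nu\in\mathcal N$ such that at least half of the pairs of a round $j$ and a group $\Lambda$ satisfy
\begin{equation}\label{eq:test}
\Bigl|\sum_{i\in\Lambda}\chi_{j,i}(\nu_{j,i}-rh)\Bigr|\le5FQ^2 .
\end{equation}
\end{lemma}
\begin{proof}
The segments of stage $m$ share a port, so a layer $t$ is used there by at most one lane. Denote this lane by $i_m(t)$, and call the pair $(m,t)$ \emph{idle} if there is none. If $i'<i$, the segments $(m,i)$ and $(m+1,i')$ intersect. So $i_m(t)$ is nondecreasing in $m$ along any \emph{run}, that is, any maximal sequence of consecutive stages at which $t$ is not idle.

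Let $\Omega=(0,(N+1)T]$. It contains all the intervals $A_a+ic$ and $(0,h]+ic$. At each stage, the idle layers have density at most $7D/T$. Hence some translate of $\Omega$ by a multiple of its length contains at most $8(N+1)DM$ idle pairs. The windows are invariant under translation by $T$, so we may assume that this translate is $\Omega$. The layers of $\Omega$ then have at most $|\Omega|+8(N+1)DM\le FM$ runs altogether.

Suppose we choose an interval $\Lambda_t$ of lanes, possibly empty, for each $t\in\Omega$. Within a run, the stages with $i_m(t)\in\Lambda_t$ are consecutive. Therefore
\begin{equation}\label{eq:var}
\sum_{t\in\Omega}\sum_m\bigl|\mathbf 1[i_{m+1}(t)\in\Lambda_t]-\mathbf 1[i_m(t)\in\Lambda_t]\bigr|\le2FM .
\end{equation}

For an interval $A$, let $y_{m,i}(A)$ be the number of layers $t\in A+ic$ with $i_m(t)=i$. Define $\nu_{j,i}=y_{jQ,i}((0,h])$. Each layer lies in $(0,h]+ic$ for at most one lane $i$. Taking that lane as $\Lambda_t$ in \eqref{eq:var} shows that $\nu\in\mathcal N$.

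Now fix a group $\Lambda$, and put $\Phi_{m,a}=\sum_{i\in\Lambda}y_{m,i}(A_a)$. The set $\{i\in\Lambda:t\in A_a+ic\}$ is an interval, so \eqref{eq:var} gives $\sum_m|\Phi_{m+1,a}-\Phi_{m,a}|\le2FM$ for each $a$. Consequently the numbers
\[
Z_j=\sum_{a=1}^Q|\Phi_{jQ+a-1,a}-\Phi_{jQ,a}|
\]
sum to at most $2FMQ=2FQ^2J$. At least half of the rounds have $Z_j\le4FQ^2$.

Consider such a round, and let $\tau$ be the number of tested lanes in $\Lambda$. In a tested lane $i$, every stream on the $a$-th segment has exactly $|A_a|/q_a$ frames in $A_a+ic$. Hence
\[
\Bigl|\sum_{i\in\Lambda}\chi_{j,i}\,y_{jQ+a-1,i}(A_a)-\tau r|A_a|\Bigr|\le|A_a|/q_a .
\]
An untested lane uses the same layers throughout the round. So replacing stage $jQ+a-1$ by stage $jQ$ changes this sum by exactly $\Phi_{jQ,a}-\Phi_{jQ+a-1,a}$. Make this replacement, and add the estimates with the signs in \eqref{eq:chain}. The left side of \eqref{eq:test} is then at most $Z_j+Q+w\le5FQ^2$.
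\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
An array in $\mathcal N$ is specified by its first row and a list of at most $2FM$ changes by $\pm1$. Thus $|\mathcal N|\le(h+1)^c(2cJ+1)^{2FM}$, and
\[
\log|\mathcal N|=O(MD\log^2T).
\]
Fix $\nu\in\mathcal N$. Its entries are integers, so every coefficient $\nu_{j,i}-rh$ has absolute value at least $1/4$. The Erd\H{o}s--Littlewood--Offord inequality \cite{erdos} says that a sum of $b$ independent fair bits with such coefficients lies in any half-open real interval of length $1/4$ with probability at most $\binom b{\lfloor b/2\rfloor}2^{-b}\le1/\sqrt b$. So \eqref{eq:test} has probability at most $41FQ^2/\sqrt b\le1/16$.

These events are independent over the $P=J\lfloor c/b\rfloor$ pairs $(j,\Lambda)$. At least half of them occur with probability at most $2^P16^{-P/2}=2^{-P}$. Since $Q=O(\log^2T)$, $b=O(D^2\log^{10}T)$ and $\sqrt T\ge D^3\log^{15}T$, we have
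\[
P=\Omega\Bigl(\frac{M\sqrt T}{D^2\log^{12}T}\Bigr)=\Omega(MD\log^3T).
\]
Hence $|\mathcal N|2^{-P}<1$ for large $p$. By Lemma \ref{lem:tests}, some choice of $\chi$ gives an unschedulable stream set. Its spare capacity is at least $D/T=\Omega(p^{-5/6}\log^{-20/3}p)$, which exceeds $p^{-5/6}\log^{-7}p$ for large $p$. It has at most $N$ distinct periods, all dividing $T$.

It remains to make all offsets $r_s$ zero. For this it suffices that $a_s\equiv1-o_s\pmod T$. Each port is the first port of at most one route, and the streams of that route share the same $o_s$. Working from left to right, insert fewer than $T$ new ports before each such port to obtain the congruence. The new ports are used by exactly the streams that use the preceding port, or by none at the start of the chain. This changes neither the intersections of the routes nor the maximum utilization. The resulting chain has $O(McT)=O(T^{5/2})$ switches, which is at most $p^3$ for large $p$.
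\end{proof}

\section{Conclusion}\label{sec:conclusion}

For unit frames with arbitrary offsets and integer periods at least $p$, we have shown that no-wait scheduling on a daisy chain needs spare capacity $p^{-5/6+o(1)}$ in the worst case, provided $p^3\le n\le\exp(p^{o(1)})$. The sufficient condition holds for every $n$, with a polylogarithmic dependence on it, and is constructive. The bounds are asymptotic, and we have not tried to make the constants or logarithmic factors practical.

Two questions remain open. The first is whether the dependence on $n$ in Theorem \ref{thm:upper} can be removed. The second is whether less spare capacity suffices when the designer may choose the offsets, for example as in \cite{lllw}.

\end{document}
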